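# Zero-Error Private Computation in Degree Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretically private federated learning evaluates an aggregation rule on secret shares, and the number of users it needs grows with the degree of the rule. The degree can be lowered by evaluating a *randomized encoding*: a list of polynomials in the input and in uniform random field elements that reveals the result and hides everything else. Degree three always suffices. Ishai and Kushilevitz showed in 2000 that degree two generally fails under perfect privacy, and left statistical privacy open.

We determine, over every finite field $\mathbb F_q$, exactly which functions have a statistically private encoding of degree two that is never decoded wrongly. The criterion is a reflection symmetry along lines. All functions satisfy it if and only if $q\le3$, and all functions of binary inputs satisfy it over every field. Over a prime field with at least five elements, no nonconstant two-valued function on the whole space does.

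The general construction is inefficient. Over $\mathbb F_2$ and $\mathbb F_3$ we obtain polynomial size and exponentially small leakage for formulas and branching programs, with very large constants. Hence one-way functions and perfectly binding non-interactive commitments, if they exist in $\mathrm{NC}^1$, exist with every output bit depending on three input bits. Finally, even with decoding and privacy errors of $1/4$, a degree-two encoding of $abc+m$ over a prime field $\mathbb F_p$ needs at least $\frac12\log_2p-2$ random elements.

## 1 Introduction

In federated learning, a federator combines the model updates of $N$ users. The updates should stay hidden from $T$ colluding users, and the result should survive $B$ Byzantine users and $P$ dropouts. The schemes ByITFL and LoByITFL [Src] address this problem for the rule FLTrust [CFLG20] by computing on secret shares.

Their main obstacle is degree. Evaluating a polynomial $F$ locally on threshold-$T$ shares and decoding the results requires
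$$N\ge T\deg F+2B+P+1$$
users [YLR+19]. Both schemes replace the ReLU function of FLTrust by a low-degree polynomial, and LoByITFL also lets a trusted party deal Beaver triples.

The same work uses a device that avoids high degree. To disclose a quotient $\Sigma_2/\Sigma_1$, it opens $(\lambda\Sigma_1,\lambda\Sigma_2)$ for a random $\lambda$. This has degree two in $(\Sigma_1,\Sigma_2,\lambda)$, and it fails when $\lambda=0$. An interactive protocol can resample $\lambda$. We ask what is possible within the polynomials themselves.

*Which functions can be disclosed privately by quadratic polynomials, with a result that is correct for every value of the randomness?*

Such polynomials are the randomized encodings of Ishai and Kushilevitz [IK00], who asked whether degree two suffices under statistical privacy. Correctness for every value of the randomness matters whenever an adversary may choose that value. Examples are the sender of a commitment and an algorithm that inverts a one-way function.

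Call a function $f$ on $D\subseteq\mathbb F_q^n$ **reflective** if, for all $x,x'\in D$ and $t\in\mathbb F_q$,
$$f(x)=f(x')\quad\Longrightarrow\quad f\big((1-t)x+tx'\big)=f\big(tx+(1-t)x'\big), \tag{1.1}$$
whenever both points on the right lie in $D$. We prove three results.

1. A function has zero-error quadratic encodings with arbitrarily small leakage if and only if it is reflective. If it is not, every zero-error quadratic encoding distinguishes some two inputs of equal value with certainty (Theorem 1). We call the construction ZEQ. It is not efficient.
2. Over $\mathbb F_2$ and $\mathbb F_3$, where every function is reflective, a second construction, LoZEQ, has leakage $2^{-\kappa}$ and size polynomial in $\kappa$ and in the formula or branching program size (Theorem 2).
3. Permitting decoding and privacy errors of $1/4$ does not allow quadratic encodings of $abc+m$ whose size is independent of the prime field (Theorem 3).

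We apply LoZEQ to aggregation with the exact ReLU function, assuming ideal verifiable sharing of bits, and to cryptography with locality three. These are feasibility results, and the constants are far too large for practice.

## 2 Related Work

### 2.1 Randomized Encodings

Every function has an encoding of degree three with perfect privacy and zero error [IK00, IK02, CFIK03]. Only very special Boolean functions have perfectly private encodings of degree two, even when decoding errors are permitted [IK00]. One of them is the test of an affine system $\ell(x)=0$, encoded by $\Lambda\ell(x)$ for a random matrix $\Lambda$. We use this test, which is close to the masked quotient of [Src]. Some leakage in our results is therefore unavoidable.

Applebaum, Ishai and Kushilevitz [AIK06] used degree three to convert cryptographic primitives in $\mathrm{NC}^1$ into primitives of output locality four. They obtained one-way functions of locality three from more specific assumptions, and asked whether general ones suffice. Locality two is impossible, because inversion is then an instance of 2-SAT.

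### 2.2 Relaxed Notions

Multiparty randomized encodings reach degree two by allowing each party to preprocess its data and randomness nonlinearly. They were constructed for an honest majority [ABT18], with correlated randomness [LLW20], and for certain dishonest majorities [AIKP22]. Additive randomized encodings [HIKR23] also permit arbitrary local computation, and Bitansky, Erabelli, Garg and Ishai constructed statistical ones for all functions [BEGI25]. We allow neither preprocessing nor correlated randomness. We know of no earlier characterization or general construction for zero error and statistical privacy in this setting.

### 2.3 Borrowed Techniques

Our product gadget adapts Beaver's multiplication [Bea92]. Amplifying a leaky gadget by secret sharing is familiar from weak oblivious transfer [DKS99], and [BEGI25] prompted us to try it here. The recursion in LoZEQ follows player emulation [HM00] and its use against random probing [AIS18]. The link between collisions of a quadratic map and their midpoints is known from the quadratic case of the Jacobian conjecture [Wan80]. The steps that remove all decoding errors are the certificates, the shield and the locks of Section 4.1.

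## 3 System Model and Preliminaries

We write $\mathbb F=\mathbb F_q$ and $[n]=\{1,\dots,n\}$. Distance between distributions means total variation distance. Random elements are uniform and independent unless stated otherwise.

### 3.1 System Model

Let $f$ be a function on $D\subseteq\mathbb F^n$. An *encoding* is a polynomial map $F(x,r)$ on $\mathbb F^n\times\mathbb F^s$, evaluated at a uniform $r$. It is *quadratic* if every coordinate has total degree at most two in $(x,r)$. Its *locality* is the largest number of variables on which one coordinate depends. We call $v=(x,r)$ a *point* with *input* $x$.

A *collision* is a pair of points with the same image. A *conflict* is a collision whose inputs lie in $D$ and have different values of $f$.

### 3.2 Preliminaries

#### 3.2.1 Encodings of Degree Three

**Fact 1** ([IK02, CFIK03]). *Let $f:\mathbb F^n\to\mathbb F^l$ be computed by arithmetic formulas or branching programs of total size $S$. Then $f$ has an encoding of degree three and size $\mathrm{poly}(S)$ whose value determines $f(x)$ and whose distribution depends only on $f(x)$. Constructing it, decoding it, and sampling it from $f(x)$ take polynomially many field operations.*

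Each coordinate is a sum of monomials $M_1+\dots+M_j$. Replace it by the list $(M_i+m_i)_i$, where the $m_i$ are uniform subject to summing to zero. This list is uniform subject to its sum. We may therefore assume that every coordinate has the form
$$g(a,b,c,m)=abc+m, \tag{3.1}$$
with $a,b,c,m$ affine in the input and the randomness. Every map on $\mathbb F^n$ is polynomial, so Fact 1 always applies for some $S$.

#### 3.2.2 Hashing

**Fact 2** (leftover hash lemma [HILL99]). *Let $\rho$ be uniform on a set $R\subseteq\mathbb F^h$, and let $C\in\mathbb F^{\mu\times h}$ be uniform. Then $(C,C\rho)$ is within $\frac12\sqrt{q^\mu/|R|}$ of uniform.*

#### 3.2.3 Quadratic Maps

**Lemma 1.** *Let $F$ be quadratic with $F(v_0)=F(v_1)$, and put $v_t=(1-t)v_0+tv_1$. Then $F(v_t)=F(v_{1-t})$ for all $t\in\mathbb F$.*

*Proof.* Each coordinate of $F(v_t)-F(v_0)$ has degree at most two in $t$ and vanishes at $0$ and $1$. It is therefore a constant multiple of $t(1-t)$. ∎

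The next fact is needed only for Theorem 3.

**Fact 3.** *Let $F_1,\dots,F_j$ be polynomials of degree at most two over a prime field $\mathbb F_p$, with transcendence degree $\tau$.*

1. *If $p>2^\tau$, their Jacobian has rank $\tau$ over the field of rational functions. If $j>\tau$, then $\Phi(F_1,\dots,F_j)=0$ for some nonzero polynomial $\Phi$ of degree at most $2^\tau$* [BMS13].
2. *The Zariski closure of their image has dimension $\tau$ and degree at most $2^\tau$, so it has at most $(2p)^\tau$ points over $\mathbb F_p$. Also, $k$ quadratic equations in $k$ variables have at most $2^k$ nonsingular solutions. Both statements follow from Bézout's inequality* [BCS97, CM06].

### 3.3 Threat Model and Defense Goals

An observer with unlimited computing power sees $F(x,r)$.

*Zero error:* $F$ has no conflict. Equivalently, some decoder maps $F(x,r)$ to $f(x)$ for all $x\in D$ and all $r$.

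*$\varepsilon$-privacy:* for all $x,x'\in D$ with $f(x)=f(x')$, the distributions of $F(x,r)$ and $F(x',r)$ are within $\varepsilon$.

## 4 Main Result

Repeating a randomized test makes its errors rare, but does not remove them. ZEQ first confines all conflicts to a rare set of points. It then separates each conflict by an extra output, which is informative on the line through the two points and is pure noise elsewhere. This preserves privacy if the union of all these lines is still rare. Over $\mathbb F_2$ that is automatic, because a line has only two points. Over other fields, reflectivity controls every point of such a line except its midpoint, and a separate gadget controls the midpoints.

### 4.1 ZEQ

Extend $f$ to a function $\tilde f$ on $\mathbb F^n$ by giving all points outside $D$ one new value. Identify the values with vectors over $\mathbb F$. The construction has integer parameters $J,k,h$ and five steps.

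**A. Reduction to Cubic Terms.** Apply Fact 1 to $\tilde f$. This gives $W$ terms of the form (3.1). They are not output. Steps B and C are applied to each term with fresh randomness.

**B. Guessed Products.** Split $a=\sum_{j\in[J]}a_j$ and $m=\sum_{j\in[J]}m_j$ into uniform additive shares. For each $j$, draw $u_j,w_j\in\mathbb F$ and output
$$Y_j=m_j+u_jc+w_j .$$
Here $u_j$ is a guess for the product $a_jb$, which no trusted party supplies. Define
$$o_j=a_jbc+m_j,\qquad \beta_j=u_j-a_jb,\qquad E_j=w_j+\beta_jc .$$
Then
$$Y_j=o_j+E_j,\qquad \sum_jo_j=abc+m. \tag{4.1}$$

**C. Certified Zero Tests.** For each $j$ and each triple of constants $(\alpha,\beta,e)\in\mathbb F^3$ with $e\ne0$, form the affine vector
$$\ell=(a_j-\alpha,\;\; u_j-\alpha b-\beta,\;\; w_j+\beta c-e)^\top .$$
It vanishes exactly when $(a_j,\beta_j,E_j)=(\alpha,\beta,e)$. Draw fresh $\Lambda\in\mathbb F^{k\times3}$ and $\Gamma\in\mathbb F^{k\times k}$. Output the *test* $\Lambda\ell$ and the *certificate* $\Gamma\Lambda$.

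Let $F_0$ denote all outputs of Steps B and C. A point is *certified* if all its certificates have rank three.

**D. Midpoint Shield.** This step is omitted when $q$ is even. For odd $q$ we have $q<2^{q-1}$, that is, $1/q<(1-1/q)\log_q2$. Hence we can fix constants with
$$1/q<\theta_1<\theta<(1-\theta_1)\log_q2. \tag{4.2}$$
Let $\mu=\lfloor\theta h\rfloor$. Draw $\rho\in\mathbb F^h$, $A\in\mathbb F^{\mu\times n}$ and $C\in\mathbb F^{\mu\times h}$, and output
$$H=\big(A,\;C,\;\rho_1^2,\dots,\rho_h^2,\;Ax+C\rho\big).$$
A point is *shielded* if the columns of $A$, together with those columns $C_i$ for which $\rho_i=0$, are linearly independent. For even $q$, every point counts as shielded.

Write $G=(F_0,H)$, and let $v$ collect the input and all randomness drawn so far.

**E. Line Locks.** Call an affine line $L$ in the space of points $v$ *locked* if it contains both points of a conflict of $G$. Conflicts are taken with respect to $f$, so both inputs lie in $D$. For each locked line, choose an affine map $\ell_L$ with zero set $L$ and an affine function $t_L$ that is injective on $L$. Draw a fresh vector $\nu_L$ and output
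$$t_L(v)+\langle\nu_L,\ell_L(v)\rangle. \tag{4.3}$$

ZEQ consists of $G$ and all the locks. Every output is quadratic.

### 4.2 Theoretical Analysis of ZEQ

**Theorem 1.** *For a function $f$ on any set $D\subseteq\mathbb F_q^n$, the following are equivalent.*

1. *$f$ is reflective.*
2. *For every $\varepsilon>0$, $f$ has a zero-error, $\varepsilon$-private quadratic encoding.*
3. *For some $\varepsilon<1$, $f$ has a zero-error, $\varepsilon$-private quadratic encoding.*

We first analyze the two parts of $G$.

**Lemma 2.** *If $v$ is certified and $F_0(v')=F_0(v)$, then the inputs of $v$ and $v'$ have the same value of $\tilde f$. For every $\delta>0$ there are $J,k$ such that $F_0$ is $\delta$-private for $\tilde f$ and, for each input, the point is certified with probability at least $1-\delta$.*

*Proof.* (Decoding) The certificates are part of the output, so $v'$ is also certified. At a certified point every $\Lambda$ is injective, and thus $\Lambda\ell=0$ exactly when $\ell=0$. The output therefore determines each $E_j$. It equals $e$ if the test for some $(\alpha,\beta,e)$ vanishes, and it equals $0$ otherwise. By (4.1) the output determines all $W$ terms, and these determine $\tilde f$.

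(Certification) A matrix $\Lambda$ fails to be injective with probability at most $q^{3-k}$. Given an injective $\Lambda$, the matrix $\Gamma\Lambda$ is uniform. There are at most $WJq^3$ tests, so a point is uncertified with probability at most $2WJq^{6-k}$.

(Privacy) By the same observation, replacing all certificates by independent uniform matrices changes the distribution by at most $WJq^{6-k}$. After this replacement, a test is zero if $\ell=0$ and is fresh uniform noise otherwise.

Fix the values $a,b,c,m$ of one term. Its outputs are now a randomized function of the following data:

- all $o_j$ and all $E_j$;
- the pairs $(a_j,\beta_j)$ for those $j$ with $E_j\ne0$.

Given $(a_j)_j$, the map $(u_j,w_j)\mapsto(\beta_j,E_j)$ is a bijection, and $(o_j)_j$ is uniform subject to its sum. Hence the families $(a_j)_j$, $(\beta_j,E_j)_j$ and $(o_j)_j$ are independent, and the second is uniform.

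Condition on any vector $(E_j)_j$ with a zero entry. At most $J-1$ shares $a_j$ appear in the data, so these shares are uniform and independent. The conditional distribution of the data then depends only on $abc+m$. A zero entry is missing with probability $(1-1/q)^J$.

The joint distribution of the $W$ terms depends only on $\tilde f(x)$. So $F_0$ has privacy error at most $2W(1-1/q)^J+2WJq^{6-k}$. Choose $J$ large, and then $k$ large. ∎

**Lemma 3.** *Let $q$ be odd. If two points with different inputs collide under $H$, their midpoint is not shielded. For every $\delta>0$ and all large $h$, a point is shielded with probability at least $1-\delta$, and the distributions of $H$ for any two inputs are within $\delta$.*

*Proof.* Two colliding points share $A$ and $C$. They satisfy $\rho_i'=\pm\rho_i$ for all $i$, and
$$A(x-x')+C(\rho-\rho')=0 .$$
Wherever $\rho_i\ne\rho_i'$, the midpoint has coordinate $(\rho_i+\rho_i')/2=0$. Since $x\ne x'$, the displayed equation is a nontrivial dependence among the columns that define shielding at the midpoint.

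Let $Z$ be the number of zero coordinates of $\rho$. Since $\theta_1>1/q$, we have $Z\le\theta_1h$ with probability tending to one. Condition on any values of the squares for which this holds.

The $n+Z$ relevant columns are dependent with probability at most $q^{n+\theta_1h-\mu}$. Moreover, $\rho$ is uniform on $2^{h-Z}$ vectors. By Fact 2, for every $x$ the triple $(A,C,Ax+C\rho)$ is within
$$\tfrac12\sqrt{q^{\mu}\,2^{-(1-\theta_1)h}}$$
of uniform. Both bounds tend to zero by (4.2). ∎

*Proof of Theorem 1.* Clearly 2 implies 3.

(Necessity: 3 implies 1) Let $f(x)=f(x')$. The two output distributions are at distance less than one, so their supports meet. This gives a collision $v_0=(x,r)$, $v_1=(x',r')$. By Lemma 1, the points $v_t$ and $v_{1-t}$ also collide. If both their inputs lie in $D$, zero error yields (1.1).

It remains to show that 1 implies 2. Let $f$ be reflective, and take the parameters of Lemmas 2 and 3 for $\delta=\varepsilon/6$.

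(Zero error) A conflict of ZEQ gives a conflict $v,v'$ of $G$. The line $L$ through $v$ and $v'$ is then locked. On $L$ the noise in (4.3) vanishes for every $\nu_L$. The lock thus takes the different values $t_L(v)$ and $t_L(v')$ at the two points, a contradiction.

(Privacy) We claim that *a certified and shielded point with input in $D$ lies on no locked line.*

Let $v_0,v_1$ be a conflict of $G$. Let $v_t=(1-t)v_0+tv_1$ have input $x_t$, and suppose that $x_t\in D$. Note that $x_0\ne x_1$.

If $t=1-t$, then $q$ is odd and $v_t$ is the midpoint. By Lemma 3 it is not shielded.

If $t\ne1-t$, then $G(v_t)=G(v_{1-t})$ by Lemma 1. We show that $\tilde f(x_t)\ne\tilde f(x_{1-t})$. This is immediate if $x_{1-t}\notin D$. Otherwise, $x_t$ and $x_{1-t}$ are distinct points of $D$ whose line contains $x_0$. Write $x_0=(1-\tau)x_t+\tau x_{1-t}$. Since $x_0+x_1=x_t+x_{1-t}$, we also have $x_1=\tau x_t+(1-\tau)x_{1-t}$. If $f(x_t)=f(x_{1-t})$, reflectivity would give $f(x_0)=f(x_1)$, contradicting the conflict. So the values differ, and by Lemma 2 the point $v_t$ is not certified. This proves the claim.

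At a point on no locked line, all $\ell_L(v)$ are nonzero, so the locks are uniform and independent. Hence, for each $x\in D$, the output of ZEQ is within $2\delta$ of the output of $G$ followed by independent uniform elements. The two parts of $G$ use independent randomness, so $G$ is $2\delta$-private. Thus ZEQ is $6\delta$-private. ∎

### 4.3 LoZEQ

ZEQ may lock exponentially many lines. LoZEQ applies it only to one function of constant size, and reduces the leakage by linear operations. Let $q\in\{2,3\}$, and let $K$ be $\mathbb F_8$ or $\mathbb F_9$, respectively. Every function over $\mathbb F_q$ is reflective: (1.1) is trivial for $t\in\{0,1\}$, and $t=2\in\mathbb F_3$ satisfies $t=1-t$.

**Fixed gadget.** Regard $g(a,b,c,m)=abc+m$ on $K^4$ as a function over $\mathbb F_q$. By Theorem 1, fix a zero-error quadratic encoding $G_0$ of $g$ with privacy error at most $1/(12|K|^3)$.

**A. Amplification.** Fix distinct nonzero $z_1,\dots,z_4\in K$. Let $\lambda_1,\dots,\lambda_4$ be the Lagrange coefficients with $\pi(0)=\sum_j\lambda_j\pi(z_j)$ for every polynomial $\pi$ of degree at most three. They are nonzero.

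On input $u=(a,b,c,m)$, draw $a',b',c'\in K$ and uniform additive shares $m_1,\dots,m_4$ of $m$. Put
$$u_j=\big(\lambda_j(a+z_ja'),\;b+z_jb',\;c+z_jc',\;m_j\big).$$
Interpolation gives
$$\sum_{j=1}^4g(u_j)=g(u). \tag{4.4}$$
Define $G_{i+1}(u)=(G_i(u_1),\dots,G_i(u_4))$, with independent randomness in the four copies.

**B. Composition.** Reduce $f$ to $W$ terms (3.1) by Fact 1. Encode each term by $G_i$, using $\mathbb F_q\subset K$, where $i$ is least with $2^i\ge\kappa+\log_2W$.

**C. Localization.** Following [AIK06], write each output as a sum of monomials $M_1+\dots+M_j$. Replace it by the $2j$ entries
$$M_l-r_l,\qquad r'_{l-1}+r_l-r'_l\qquad(l\in[j]),$$
where $r'_0=r'_j=0$ and the other $r_l,r'_l$ are fresh.

### 4.4 Theoretical Analysis of LoZEQ

**Theorem 2.** *Let $q\in\{2,3\}$ and $\kappa\ge1$. Let $f:\mathbb F_q^n\to\mathbb F_q^l$ be computed by formulas or branching programs of total size $S$. Then LoZEQ is a quadratic encoding of $f$ with locality three and size $\mathrm{poly}(S,\kappa)$, constructible in polynomial time. It guarantees*

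1. *zero error, with a polynomial-time decoder, and*
2. *$2^{-\kappa}$-privacy, with a polynomial-time simulator that samples the encoding to within $2^{-\kappa}$ from $f(x)$.*

*Proof.* (Degree and size) Steps A and B substitute $\mathbb F_q$-affine forms into $G_0$, which preserves degree two. They use $W4^i=O(W(\kappa+\log W)^2)$ copies of $G_0$. Each entry of Step C depends on at most three variables. The $2j$ entries are uniform subject to summing to the original output, so Step C affects neither correctness nor privacy.

(Zero error) Decode each copy of $G_0$ by a fixed table, add the results according to (4.4), and apply the decoder of Fact 1. None of these steps can fail.

(Privacy) Call an encoding of $g$ *$\eta$-leaky* if its distribution on each input $u$ can be written as
$$P_u=(1-\eta)S_{g(u)}+\eta R_u$$
for distributions $S_o$ and $R_u$. Such an encoding is $\eta$-private.

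Each level set of $g$ has $|K|^3$ elements. For $G_0$, the pointwise minimum of the $P_u$ over a level set therefore has mass at least $11/12$. Taking $S_o$ proportional to this minimum shows that $G_0$ is $\eta_0$-leaky with $\eta_0=1/12$.

Suppose that $G_i$ is $\eta_i$-leaky. In $G_{i+1}$, declare each copy *exposed* independently with probability $\eta_i$. Sample an exposed copy from $R_{u_j}$ and any other copy from $S_{g(u_j)}$.

The vector $(g(u_j))_j$ is uniform subject to (4.4), and it is independent of $(a',b',c')$. For any single $j$, the first three entries of $u_j$ are thus uniform and independent of this vector. The fourth entry is determined by them and by $g(u_j)$. Consequently, given that at most one copy is exposed, the output distribution depends only on $g(u)$.

So $G_{i+1}$ is $\eta_{i+1}$-leaky with $\eta_{i+1}\le6\eta_i^2$, and by induction $6\eta_i\le2^{-2^i}$. The choice of $i$ gives $W\eta_i\le2^{-\kappa}$. Privacy follows, since the joint distribution of the $W$ terms depends only on $f(x)$.

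The simulator samples the terms by Fact 1, runs $G_i$ on $(0,0,0,o)$ for each sampled value $o$, and applies Step C. Its error is also at most $W\eta_i$. ∎

### 4.5 Choice of the Field

Call a function *encodable* if it satisfies the conditions of Theorem 1.

**Corollary 1.**

1. *All functions over $\mathbb F_q$ are encodable if and only if $q\le3$.*
2. *Over every finite field, all functions on $\{0,1\}^n$ are encodable.*
3. *For a prime $p\ge5$, a two-valued function on all of $\mathbb F_p^n$ is encodable only if it is constant.*

*Proof.* (1) The case $q\le3$ was noted in Section 4.3. For $q\ge4$, take the indicator of $0$ on $\mathbb F_q$ and some $y\notin\{0,1,-1\}$. The pair $(1,y)$ has equal values, whereas its reflection $(0,1+y)$ does not.

(2) Distinct $x,x'\in\{0,1\}^n$ differ in some coordinate. There, $(1-t)x+tx'$ equals $t$ or $1-t$. So only $t\in\{0,1\}$ is relevant in (1.1).

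(3) On any line, three points with distinct parameters $t_1,t_2,t_3$ have the same value. By (1.1), the restriction of $f$ is invariant under $t\mapsto t_1+t_2-t$ and under $t\mapsto t_1+t_3-t$. Their composition is a nonzero translation, so $f$ is constant on the line. ∎

This answers the question for the two operations in [Src] that are not low-degree polynomials.

- The quotient $\Sigma_2/\Sigma_1$ on $\{\Sigma_1\ne0\}$ is encodable, since it is constant along the line through any two distinct inputs of equal value. For $q\ge4$ it ceases to be encodable if the zero vector is admitted and must be reported.
- ReLU is not encodable on an integer interval that contains $\{-3,\dots,1\}$ and is embedded in a prime field. The pair $(-2,0)$ reflects to $(-3,1)$. Written in binary, the same function is encodable.

### 4.6 Complexity Analysis

The size of ZEQ grows with the field, already in Step C. Some growth is necessary for general functions even if decoding errors are allowed.

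**Theorem 3.** *Let $p$ be prime. Suppose that a quadratic encoding of $g(a,b,c,m)=abc+m$ on $\mathbb F_p^4$ uses $s$ random elements, is $\frac14$-private, and has a decoder with error probability at most $\frac14$ on every input. Then $s\ge\frac12\log_2p-2$.*

*Proof.* Assume that $p>4^{s+2}$. We repeatedly use the Schwartz–Zippel bound: a nonzero polynomial of degree $d$ vanishes on at most a $d/p$ fraction of points.

Let $k\le s$ be the rank of $\partial F/\partial r$ over $\mathbb F_p(x,r)$. By Fact 3, the rank $\tau\ge k$ of the full Jacobian is the transcendence degree of $F$.

(Case $\tau=k$: decoding fails) The map $F$ takes at most $(2p)^k$ values. Let $\Delta$ be a nonzero $k\times k$ minor of $\partial F/\partial r$. It vanishes on at most a $k/p$ fraction of points.

For given $x$ and $y$, at most $2^kp^{s-k}$ vectors $r$ satisfy $F(x,r)=y$ and $\Delta\ne0$. To see this, fix the $s-k$ variables outside the minor and apply Fact 3. Each $y$ is decoded correctly for at most $p^3$ inputs. On a uniform input, the decoder therefore succeeds with probability at most
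$$\frac kp+\frac{(2p)^k\cdot p^3\cdot2^kp^{s-k}}{p^{s+4}}=\frac{k+4^k}{p}<\frac34 .$$

(Case $\tau>k$: privacy fails) Keep only $k+1$ coordinates of $F$ whose full Jacobian has a nonzero minor $\Delta$ of order $k+1$. Discarding coordinates preserves privacy. Fix $x_0$ such that $\Delta(x_0,\cdot)$ is a nonzero polynomial.

The Jacobian of $F(x_0,\cdot)$ has rank at most $k$. By Fact 3 there is a nonzero $\Phi$ of degree at most $2^k$ with $\Phi(F(x_0,\cdot))=0$. Take $\Phi$ of least degree. Since $0<\deg\Phi<p$, some partial derivative of $\Phi$ is nonzero. By minimality, $\nabla\Phi(F(x_0,\cdot))$ is not identically zero.

Let $X$ be the level set of $g$ through $x_0$, parametrized by $(a,b,c)$ through $m=g(x_0)-abc$. In these parameters and $r$, the polynomial $\Phi(F(x,r))$ has degree at most $6\cdot2^k$. By privacy it vanishes on at least $3/4$ of all points, so it is identically zero. Differentiating in $r$ gives
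$$\nabla\Phi(F(x,r))^\top\,\frac{\partial F}{\partial r}(x,r)=0\qquad\text{for all }x\in X\text{ and all }r. \tag{4.5}$$

Draw $r_0$ uniformly and put $y=F(x_0,r_0)$. By privacy and Markov's inequality, with probability at least $1/2$ the value $y$ is a possible output for at least half of the inputs in $X$. The probability that $\Delta(x_0,r_0)=0$ or $\nabla\Phi(y)=0$ is at most $(k+1+2^{k+1})/p<1/2$. Fix an $r_0$ for which the first event occurs and the second does not.

Put $\alpha=\nabla\Phi(y)\neq0$ and write
$$Q(x,r)=\alpha^\top(F(x,r)-y)=\tfrac12r^\top Mr+L(x)^\top r+Q(x,0),$$
with $M$ symmetric and $L$ affine. Choose an affine map $\sigma$ such that $M\sigma(x)=-L(x)$ whenever $L(x)$ lies in the image of $M$.

By (4.5), for at least half of the $x\in X$, the polynomial $Q(x,\cdot)$ has a critical point of value zero. All its critical points have the same value. These $x$ therefore satisfy
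$$M\sigma(x)+L(x)=0,\qquad Q(x,\sigma(x))=0. \tag{4.6}$$

The equations (4.6) have degree at most two in $x$. A nonzero polynomial of that degree is not divisible by $abc+m-g(x_0)$. It thus restricts to a nonzero polynomial of degree at most six in $(a,b,c)$, and vanishes on at most a $6/p<1/2$ fraction of $X$. So (4.6) holds identically, and
$$Q(x,r)=\tfrac12(r-\sigma(x))^\top M(r-\sigma(x)).$$

At $(x_0,r_0)$, equation (4.5) gives $M(r_0-\sigma(x_0))=0$. The full gradient of $Q$ therefore vanishes there. Thus $\alpha$ annihilates the full Jacobian of $F$ at $(x_0,r_0)$, contradicting $\Delta(x_0,r_0)\ne0$. ∎

**Table 4.1: Zero-error encodings of arbitrary functions.**

| Setting | Degree | Privacy | Outcome |
|---|---|---|---|
| Any field [IK02, CFIK03] | 3 | perfect | size $\mathrm{poly}(S)$ |
| $q\le3$ (Theorem 2) | 2 | $2^{-\kappa}$ | size $\mathrm{poly}(S,\kappa)$ |
| $q\ge4$, binary inputs (Corollary 1) | 2 | any $\varepsilon>0$ | exists, no efficiency claim |
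| $q\ge4$, all field inputs (Corollary 1) | 2 | any $\varepsilon<1$ | impossible in general |

## 5 Applications

### 5.1 Byzantine-Resilient Aggregation

Represent the updates as bit strings, and let the aggregation rule have Boolean formulas of total size $S$. Consider FLTrust on integer vectors, with a public root update, an integer norm check, the exact ReLU function, and a quotient rounded to fixed precision (zero if no user is trusted). Here $S$ is polynomial in the bit length, because iterated addition, multiplication, comparison and division are in $\mathrm{NC}^1$ [BCH86].

We assume private channels and ideal verifiable Shamir sharing of degree $T$ over a field $K$ of characteristic two. The evaluation points $z_1,\dots,z_N$ are distinct and nonzero. The sharing can enforce that a secret is a bit, and it replaces missing or invalid contributions by zero. We do not count the cost of implementing it.

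**Proposition 1.** *Under these assumptions, let $N\ge2T+2B+P+1$. One parallel sharing step and one message from each user to the federator compute the rule with communication $\mathrm{poly}(S,N,\kappa)$. With at most $B$ Byzantine and $P$ silent users, the result on the shared inputs is always correct. Consider a fixed coalition of the federator and at most $T$ users that includes the Byzantine ones. Its view can be simulated from its inputs and the result to within $2^{-\kappa}$.*

*Proof.* Let $F(x,r)$ be LoZEQ over $\mathbb F_2$. Each user shares its input bits and a random bit vector, and $r$ is the sum of these vectors. For each output coordinate, each user also shares $T$ random elements of $K$. Summing gives sharing polynomials $\pi_1,\dots,\pi_T$. User $i$ evaluates the coordinate on its shares, adds $\sum_{j=1}^Tz_i^j\pi_j(z_i)$, and sends the sum.

(Byzantine-resilience) Honest messages lie on a polynomial of degree at most $2T$ whose constant term is the coordinate of $F(x,r)$. Reed–Solomon decoding recovers it despite $B$ errors and $P$ erasures. Theorem 2 then gives the correct result for every $r$.

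(Privacy) Give the coalition extra shares if necessary, so that it holds exactly $T$ of each sharing. These are independent of the honest secrets. At least one user outside the coalition contributes randomness, so $r$ is uniform given the coalition's view of the sharing step.

Let $V$ be the monic polynomial of degree $T$ that vanishes at the coalition's points. Given that view, $\pi_j$ is a known polynomial plus $\gamma_jV$, with independent uniform $\gamma_j$. The unknown part of the mask is $V(z)\sum_j\gamma_jz^j$. Each opened polynomial is therefore uniform subject to its values at $0$ and at the coalition's points. The remaining view can thus be generated from $F(x,r)$, which Theorem 2 simulates. ∎

In the same communication pattern, Fact 1 requires $N\ge3T+2B+P+1$. Proposition 1 illustrates the use of the encoding and is not meant to compete in cost with [Src].

### 5.2 Cryptography with Locality Three

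**Corollary 2.** *If there is a one-way function in $\mathrm{NC}^1$, then there is one of degree two over $\mathbb F_2$ and output locality three. The same holds for non-interactive commitments that are perfectly binding and computationally hiding.*

*Proof.* The reductions are those of [AIK06], applied to Theorem 2 with $\kappa$ equal to the security parameter.

Let $F$ encode a one-way function $f$. Given $f(x)$, simulate $F(x,r)$ and run an inverter for $F$. On a true encoding, every preimage $(x',r')$ satisfies $f(x')=f(x)$, by zero error. The simulation lowers the success probability by at most $2^{-\kappa}$. So $F$ is one-way.

For a commitment, encode the map from the message and the sender's coins to the commitment string. To open, reveal all coins. Equal encodings force equal original commitments, whatever coins the sender chose, so binding stays perfect. Hiding follows from the simulator. ∎

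## 6 Conclusion

A function over a finite field has statistically private, zero-error encodings of degree two exactly when it is reflective. This covers every function over $\mathbb F_2$ and $\mathbb F_3$, efficiently for formulas and branching programs. It excludes even the zero test over every larger field.

Two quantitative questions remain open. We do not know whether formulas on binary inputs have zero-error quadratic encodings of polynomial size and negligible leakage over a fixed field with $q\ge4$. With constant errors allowed, the randomness needed to encode $abc+m$ over $\mathbb F_p$ lies between the logarithmic bound of Theorem 3 and the polynomial in $p$ given by the proof of Lemma 2.
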